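\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{leftmargin=2.6em,label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\G{\mathbb{G}}
\def\I{\mathbb{I}}
\def\SO{\mathsf{SO}}
\def\Sym{\mathsf{Sym}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cK{\mathcal{K}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\bE{\mathbf{E}}
\def\bchi{\boldsymbol{\chi}}
\def\bOmega{\boldsymbol{\Omega}}
\def\eps{\varepsilon}
\def\diag{\operatorname{diag}}
\def\vol{\operatorname{vol}}
\def\ip#1#2{\langle #1,#2\rangle}

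\title{Controlled Lagrangians without Feedback\\ for Mechanical Systems with Broken Symmetry:\\ A Sharp Matching Condition for Base Vibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which controlled Lagrangians can be produced, without feedback, by vibrating the base of a mechanical system whose internal configuration space is compact and homogeneous. The vibrations are periodic and of arbitrarily small amplitude, but their speed is unrestricted. We approximate configurations at all times and the phase flow in $C^1$ once per period, on bounded time intervals and compact sets of initial states. For a frictionless system with mass matrix $\G$ that satisfies an algebraic saturation condition, we prove that a Lagrangian with mass matrix $\tilde\G$, any gyroscopic term and any potential can be produced if and only if $\tilde\G$ is positive definite and $\det\tilde\G\le\det\G$ everywhere. Saturation holds for the spherical pendulum. It holds for a heavy top exactly when the center of mass lies on no principal axis and the top is not of Hess type, and it holds modulo a half turn for a generic bottom-heavy ellipsoidal underwater vehicle. Gravity can be reversed for every heavy top. With viscous friction, a saturating system can be driven from any compact subset of an open set of full measure to a stable oscillation arbitrarily near a prescribed configuration.
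\end{abstract}

\noindent\textbf{Key words.} Controlled Lagrangians; vibrational control; kinetic shaping; broken symmetry; heavy top

\noindent\textbf{AMS subject classifications.} 34C29, 70E17, 70Q05, 93B05, 93D15

\section{Introduction}
\subsection{Motivating examples}
This paper asks how much of the method of controlled Lagrangians survives when the feedback is removed. We have in mind the three systems studied by Contreras and Ohsawa~\cite{CO}: a heavy top on a movable base, a spherical pendulum on a movable base, and an underwater vehicle. Three of their properties matter here:
\begin{enumerate}
\item The attitude lies in a compact homogeneous space, namely $\SO(3)$ or $\mathbb S^2$.
\item The kinetic energy is invariant under rigid motions, and only gravity breaks this symmetry.
\item Only the translation is actuated.
\end{enumerate}

In~\cite{CO}, a feedback force on the base reshapes the mass matrix so that a Lagrange top moves as though gravity pointed upward. Suppose instead that the base follows a periodic path of tiny amplitude, fixed in advance and the same for all initial states in a given compact set. Which Lagrangians can the top be made to obey?

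The answer is a single inequality. Take a frictionless top with principal moments $I_1,I_2,I_3$ that is not of Hess type and whose center of mass lies on no principal axis. In the approximate sense of Definition~\ref{def:real}, one can impose on it any potential, any gyroscopic term, and any positive-definite inertia tensor with
\[
 \tilde I_1\tilde I_2\tilde I_3\le I_1I_2I_3 ,
\]
and no other inertia tensor. Thus vibration can make the top as heavy as we like about one axis, provided that it makes it correspondingly lighter about the others. Theorem~\ref{thm:main} proves this for configuration-dependent mass matrices and for all frictionless systems of Section~\ref{sec:systems} that satisfy a saturation condition. Section~\ref{sec:sat} examines that condition for the three examples, and Section~\ref{sec:stab} deduces sensorless stabilization in the presence of friction.

\subsection{Controlled Lagrangians and vibrational control}
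The method of controlled Lagrangians~\cite{BLM1,BLM2,Chang} looks for a feedback under which a system is again Lagrangian, with a more favorable energy. The new Lagrangian has to satisfy matching conditions. In general these are partial differential equations, and in~\cite{BLM2,CO} an ansatz reduces them to algebraic equations. Our matching is open-loop and only approximate. In return, we describe all the mechanical Lagrangians that can be matched.

That fast vibration creates an effective potential is classical; see Kapitza~\cite{Kap} and Acheson~\cite{Ach} for pendulums, Markeev~\cite{Mar} for the top, and~\cite{Bai,BR,Bul} for general mechanical systems. One averaging step gives a finite-dimensional family of potentials and leaves the kinetic energy unchanged. Higher-order expansions give small corrections, including corrections to the mass~\cite{BeP,RGF}. The changes of mass obtained here are of order one.

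We shape the potential by saturation, a technique of geometric control~\cite{Jur} that Agrachev and Sarychev~\cite{ASar} brought to infinite dimensions. For Schr\"odinger equations it was applied by Duca and Nersesyan~\cite{DN} on tori and by Chambrion and Pozzoli~\cite{CP} on $\mathbb S^2$. Our use of the symmetry to reverse the sign of an averaged potential generalizes the identities they use. The passage from potentials to gradient flows, and then to all flows on the configuration space, follows Beauchard and Pozzoli~\cite{BP}.

The closest work is that of Kazandjian, Pozzoli, and Sigalotti~\cite{KPS}. With suitable controlled potentials, they approximate in small time every Hamiltonian diffeomorphism of $T^*\R^d$, and on $T^*\mathbb T^d$ the action of every such diffeomorphism on $L^r$ densities. Our problem is different: we approximate an entire flow in real time, with derivatives, over a compact configuration space, using inputs of small displacement. To our knowledge, both the necessity and the sufficiency of the determinant condition are new. The necessity uses a graph property of convex Hamiltonians that is in the spirit of Bialy and Polterovich~\cite{BiP}. The sufficiency uses a variant of a theorem of Goldstein, Grochulska, and Haj{\l}asz~\cite{GGH} on diffeomorphisms with prescribed derivative. We prove the versions that we need.

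We stress that these are existence results. The vibrations involve nested time scales, and we give no bound on the velocity or the acceleration of the base.

\section{Mechanical Systems on a Vibrating Base}\label{sec:systems}
\subsection{Equations of Motion}
Let $\mathsf G$ be a compact connected Lie group with an orthogonal representation on a Euclidean space $V$. Suppose that $\mathsf G$ acts transitively and isometrically on a Riemannian manifold $(Q,\G)$ of dimension $n\ge2$. For the internal configuration $q\in Q$ and the base position $x\in V$, consider
\begin{equation}\label{eq:L}
 L=\tfrac12\G(\dot q,\dot q)+\dot x\cdot dc(\dot q)+\tfrac12\,\dot x\cdot M(q)\dot x-U(q).
\end{equation}
Here $c\colon Q\to V$ and the field $M$ of symmetric operators on $V$ are $\mathsf G$-equivariant, whereas $U\in C^\infty(Q)$ is arbitrary. When $Q=\mathsf G$, the kinetic energy is left-invariant on the semidirect product $\mathsf G\ltimes V$.

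The path $x(t)$ is prescribed, so terms depending only on $x$ have been omitted. Put $w=\dot x$ and $c_w=w\cdot c$. With the momentum $p=\G\dot q+dc_w$, the Hamiltonian for $q$ is
\begin{equation}\label{eq:Hw}
 H_w(q,p)=\tfrac12|p-dc_w|^2-\tfrac12\,w\cdot M(q)w+U(q).
\end{equation}
We allow a friction force $-\cD\dot q$, where $\cD$ is a smooth positive-semidefinite symmetric tensor. For a function $F$ on $T^*Q$, we write $e^{tF}$ for the flow of
\begin{equation}\label{eq:flow}
 \dot q=\partial_pF,\qquad \dot p=-\partial_qF-\cD\,\partial_pF .
\end{equation}
This vector field is linear in $F$. The flow from time $0$ for $F=H_{w(t)}$ is denoted by $\Phi^w_t$, and $\pi\colon T^*Q\to Q$ is the projection.

\begin{example}[Heavy top]\label{ex:top}
Here $Q=\mathsf G=\SO(3)$ and $V=\R^3$. If $R^{-1}\dot R=\hat\bOmega$, where $\hat{\mathbf u}\mathbf y=\mathbf u\times\mathbf y$, then
\[
 \G(\dot R,\dot R)=\I\bOmega\cdot\bOmega,\qquad c=mlR\bchi,\qquad M=\bar m\,\mathrm{Id},\qquad U=m\mathrm gl\,\mathbf e_3\cdot R\bchi .
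\]
The inertia tensor $\I$ about the pivot is any positive-definite matrix. The center of mass is at $l\bchi$ with $l>0$ and $|\bchi|=1$, and $\bar m$ is the total mass.
\end{example}

\begin{example}[Underwater vehicle]\label{ex:uwv}
The ellipsoidal vehicle of~\cite{CO} is given by the same formulas, with $\I=\diag(I_1,I_2,I_3)$ and $\bchi=(0,0,-1)$, except that $M=R\diag(m_1,m_2,m_3)R^T$. The base is the center of buoyancy.
\end{example}

\begin{example}[Spherical pendulum]\label{ex:sp}
Here $Q=\mathbb S^2$, $\G(\dot q,\dot q)=ml^2|\dot q|^2$, $c=mlq$, $M=\bar m\,\mathrm{Id}$, and $U=m\mathrm glq_3$.
\end{example}

\subsection{Realization by Vibrations}
A \emph{controlled Lagrangian} is a function
\begin{equation}\label{eq:Lc}
 \tilde L(q,\dot q)=\tfrac12\tilde\G(\dot q,\dot q)+\tilde\alpha(\dot q)-\tilde U(q)
\end{equation}
with smooth coefficients, where $\tilde\alpha$ is a one-form and $\tilde\G$ is symmetric and nondegenerate, of any signature. Let $\tilde H$ be its Hamiltonian. We measure $C^r$ distances between maps by means of a fixed embedding of $T^*Q$ in a Euclidean space.

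\begin{definition}\label{def:real}
A \emph{vibration} of period $\tau$ is a smooth $\tau$-periodic path $x\colon\R\to V$ that vanishes near $\tau\mathbb Z$. We call $\tilde L$ \emph{realizable} if there are vibrations $x_k$ of period $1/k$, with $\sup|x_k|\to0$, whose flows $\Phi^k_t$ have the following properties. Whenever $\cK\subset T^*Q$ is compact and $e^{t\tilde H}$ is defined on $[0,T]\times\cK$,
\begin{enumerate}
\item $\|\Phi^k_{j/k}-e^{(j/k)\tilde H}\|_{C^1(\cK)}\to0$ uniformly over the integers $0\le j\le kT$;
\item $\pi\circ\Phi^k_t\to\pi\circ e^{t\tilde H}$ uniformly on $[0,T]\times\cK$.
\end{enumerate}
\end{definition}

The two systems are compared at equal momenta, so that they receive the same initial impulse. The matching condition in~\cite{CO} likewise equates the unactuated momenta. At the times $j/k$ the base is at rest and $p=\G\dot q$. Between these times the momentum oscillates strongly, as it does for Kapitza's pendulum.

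\subsection{Saturation}
Gradients and their inner products are taken with respect to $\G$. Define the Kapitza potentials
\[
 W_w=\tfrac12|\nabla c_w|^2-\tfrac12\,w\cdot Mw\qquad(w\in V).
\]
Let $\cS_0$ be the span of these functions and the constants, and put
\[
 \cS_{k+1}=\cS_k+\operatorname{span}\{\nabla f\cdot\nabla h,\ \nabla f\cdot\nabla c_w \mid f,h\in\cS_k,\ w\in V\},
 \qquad \cS=\bigcup_k\cS_k .
\]
Each $\cS_k$ is finite-dimensional and $\mathsf G$-invariant. We call the system \emph{saturating} if the closure $\overline\cS$ of $\cS$ in $C^\infty(Q)$ is the whole space. This property does not depend on $U$ or $\cD$.

\section{Averaging and Conjugation}
\subsection{Attainable Hamiltonians}
We repeatedly use the following standard fact~\cite[Lemma~8.10]{ASac}. Let $Z^j_t$ and $Z_t$ be time-dependent vector fields whose spatial derivatives of each order are locally bounded, uniformly in $j$ and $t$. Suppose that $\int_0^t(Z^j_s-Z_s)\,ds\to0$ in $C^\infty_{\rm loc}$, uniformly in $t\in[0,T]$. If the flow of $Z_t$ is defined on $[0,T]\times\cK$, then the flows of $Z^j_t$ converge to it in every $C^r(\cK)$, uniformly in $t$. This covers both continuous dependence and averaging by fast switching.

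An \emph{affine function} on $T^*Q$ is one of the form $\ip pX+f(q)$, where $X$ is a vector field on $Q$. Let $\mathcal H^+$ consist of all sums of an affine function and $\frac12A(p,p)$, where $A$ is a positive-definite cometric. We give it the $C^\infty$ topology of the coefficients. Each $F\in\mathcal H^+$ is proper, bounded below, and nonincreasing along~\eqref{eq:flow}, so $e^{tF}$ exists for $t\ge0$.

A \emph{stroke} is a piecewise constant map $w\colon[0,T]\to V$, and its base path is $x(t)=\int_0^tw$.

\begin{definition}
For $\delta\ge0$, let $\cR_\delta$ be the set of $(F,v)\in\mathcal H^+\times V$ with the following property. For all $T,\eps>0$, $r\in\mathbb N$, and compact $\cK$, there is a stroke on $[0,T]$ such that
\begin{enumerate}[label=(R\arabic*),leftmargin=3.2em]
\item $|x(t)-tv|<\eps$ for $0\le t\le T$;
\item $\|\Phi^w_T-e^{TF}\|_{C^r(\cK)}<\eps$;
\item $\operatorname{dist}(\pi\Phi^w_t(z),\pi e^{tF}(z))<\delta+\eps$ for $0\le t\le T$ and $z\in\cK$.
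\end{enumerate}
\end{definition}

Clearly $(H_w,w)\in\cR_0$ and $\cR_0=\bigcap_{\delta>0}\cR_\delta$.

A \emph{schedule} in $\cR_\delta$ runs finitely many pairs $(F_i,v_i)\in\cR_\delta$ in succession, each for a given time. Its flow and its piecewise linear base path can be approximated by strokes in the sense of (R1)--(R3). Indeed, choose for the $i$th piece a stroke that is accurate on a compact neighborhood of the image of $\cK$ under the earlier pieces, and use the $C^r$ continuity of finite compositions.

\begin{lemma}\label{lem:convex}
The set $\cR_\delta$ is convex and closed in $\mathcal H^+\times V$. If $E$ is affine and $\cR_\delta$ contains one ray $\{(F_0+sE,v_0)\mid s\ge0\}$, then $(F+sE,v)\in\cR_\delta$ for all $(F,v)\in\cR_\delta$ and $s\ge0$.
\end{lemma}
\begin{proof}
Closedness follows from continuous dependence. For convexity, alternate $(F_1,v_1)$ and $(F_2,v_2)$ for the times $\lambda T/N$ and $(1-\lambda)T/N$. As $N\to\infty$, the flow and the base path of this schedule converge, uniformly in time, to those of the convex combination. Fix a large $N$ and approximate the schedule by a stroke. For the last claim, let $\lambda\to0$ in $(1-\lambda)(F,v)+\lambda(F_0+sE/\lambda,v_0)$.
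\end{proof}

We call an affine function $E$ \emph{$\delta$-free} if $\cR_\delta$ contains a full line in the direction $(E,0)$, and \emph{free} if it is $0$-free. By Lemma~\ref{lem:convex}, the $\delta$-free functions form a closed linear space, and adding one of them preserves $\cR_\delta$. Constants are free.

\subsection{Conjugation and Periodic Vibrations}
\begin{lemma}\label{lem:conj}
Let $E_1,\dots,E_N$ be free, and assume that either $\cD=0$ or all $E_i$ are functions on $Q$. Let $\Psi_s$, $0\le s\le N$, be the flow that runs each $E_i$ for unit time, and put $\Psi=\Psi_N$. Suppose that $\operatorname{dist}(\pi\Psi_s(z),\pi z)\le\delta$ for all $s$ and $z$. Then $(F,v)\in\cR_0$ implies $(F\circ\Psi,v)\in\cR_\delta$.
\end{lemma}
\begin{proof}
The map $\Psi$ sends fibers affinely onto fibers, so $F'=F\circ\Psi$ lies in $\mathcal H^+$. Moreover $e^{tF'}=\Psi^{-1}\circ e^{tF}\circ\Psi$. This holds for $\cD=0$ because $\Psi$ is symplectic. In the other case $\Psi$ is a fiber translation $p\mapsto p-df$, which also respects the friction term in~\eqref{eq:flow}.

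Consider the following schedule in $\cR_0$. Run $(H_0+E_i/\tau,0)$ for time $\tau$, for $i=1,\dots,N$. Then run $(F,v)$ for time $T-2N\tau$. Finally run $(H_0-E_i/\tau,0)$ for time $\tau$, for $i=N,\dots,1$. After rescaling time, the short pieces are flows of $\tau H_0\pm E_i$, which tend to those of $\pm E_i$ as $\tau\to0$. Hence the time-$T$ map tends to $e^{TF'}$ in $C^r(\cK)$, and the base path tends to $tv$. At each time $t$, the state issuing from $z\in\cK$ is within $o(1)$ of $\Psi_s(e^{tF'}z)$ for some $s$, uniformly in $t$ and $z$. This gives (R3).
\end{proof}

\begin{lemma}\label{lem:periodic}
If $(\tilde H,0)\in\cR_0$, then $\tilde L$ is realizable, with convergence in every $C^r$ in Definition~\ref{def:real}(i).
\end{lemma}
\begin{proof}
We first show that (R1)--(R3) can be achieved by a smooth path that vanishes near $0$ and $T$. Take a stroke on $[0,T-\tau]$ with accuracy $\tau$. Append the constant velocity $-x(T-\tau)/\tau$ for time $\tau$. This velocity has norm less than $1$, so the appended flow tends to the identity as $\tau\to0$. With $\tau$ fixed, approximate the resulting $w$ in $L^1$ by uniformly bounded smooth functions that have integral zero and vanish near the endpoints. The corresponding flows converge.

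Now take $T=1/k$ and repeat the path periodically. The interval $[0,k]$ contains finitely many periods. We can therefore choose the compact set and the accuracy for one period so that $\sup|x_k|$, the $C^k$ error in (i), and the error in (ii) are all less than $1/k$ for $t\le k$ and $|p|\le k$.
\end{proof}

\section{Controlled Lagrangian and Matching}
\subsection{Potential Shaping}
Averaging produces each Kapitza potential with one sign only. The symmetry of the kinetic energy supplies the other sign.

\begin{proposition}[Potential shaping]\label{prop:pot}
For any $\cD$, every $f\in\overline\cS$ is free. Consequently $\frac12\G(\dot q,\dot q)-\tilde U$ is realizable whenever $\tilde U-U\in\overline\cS$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:convex}, the directions $f\in C^\infty(Q)$ of rays in $\cR_0$ form a convex cone $\mathcal C$. If finitely many elements of $\mathcal C$ have a constant sum, each of them is free.

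The midpoint of $(H_{sw},sw)$ and $(H_{-sw},-sw)$ is $(H_0+s^2W_w,0)$, so $W_w\in\mathcal C$. For an orthonormal basis $w_i$ of $V$, the sum $\sum_iW_{w_i}$ does not depend on the basis. It is therefore $\mathsf G$-invariant, and so it is constant. Hence all of $\cS_0$ is free.

Suppose that $\cS_k$ is free, and let $f\in\cS_k$. Since $e^f(q,p)=(q,p-df)$, Lemma~\ref{lem:conj} with $\delta=0$ shows that $(H_w\circ e^f,w)$ and $(H_{-w}\circ e^{-f},-w)$ lie in $\cR_0$. Their midpoint is
\begin{equation}\label{eq:mid}
 \bigl(H_0+W_w+\tfrac12|\nabla f|^2+\nabla f\cdot\nabla c_w,\ 0\bigr)\in\cR_0 .
\end{equation}
Taking $w=0$ and rescaling $f$ gives $|\nabla f|^2\in\mathcal C$. For an $L^2$-orthonormal basis $f_i$ of $\cS_k$, the sum $\sum_i|\nabla f_i|^2$ is again independent of the basis, hence invariant, hence constant. So $|\nabla f|^2$ is free for all $f\in\cS_k$, and by polarization so is $\nabla f\cdot\nabla h$ for $f,h\in\cS_k$. Removing the free terms from~\eqref{eq:mid} gives $(H_0+\nabla f\cdot\nabla c_w,0)\in\cR_0$ for every $w$. As $c_w$ is linear in $w$, the function $\nabla f\cdot\nabla c_w$ is free.

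Thus $\cS_{k+1}$ is free. We conclude by induction, closedness, and Lemma~\ref{lem:periodic}.
\end{proof}

\subsection{Gyroscopic Terms}
Write $A_0=\G^{-1}$ and $K=\frac12A_0(p,p)$. For a saturating system, Proposition~\ref{prop:pot} gives $(K,0)\in\cR_0$.

\begin{proposition}\label{prop:gyro}
If the system is saturating and $\cD=0$, then every affine function is free.
\end{proposition}
\begin{proof}
Call a vector field $X$ free, or $\delta$-free, if $\ip pX$ is. Gradients are free by Lemma~\ref{lem:conj} and Proposition~\ref{prop:pot}, because
\[
 K\circ e^{-sf}=K+s\ip p{\nabla f}+\tfrac12s^2|\nabla f|^2 .
\]

Let $X$ and $Y$ be free, and fix $\delta>0$. The flow $\Psi_s$ of $\ip pX$ is the cotangent lift of the flow $\phi_s$ of $X$. For small $s$ and every $\lambda\in\R$, Lemma~\ref{lem:conj} applied to $K+\lambda\ip pY$ gives
\[
 \bigl(K\circ\Psi_s+\lambda\ip p{\phi_s^*Y},\ 0\bigr)\in\cR_\delta .
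\]
So $\phi_s^*Y$ is $\delta$-free, and so is $[X,Y]=\lim_{s\to0}(\phi_s^*Y-Y)/s$. Therefore $(K+\lambda\ip p{[X,Y]},0)$ lies in every $\cR_\delta$, which means that $[X,Y]$ is free.

For $f,h\in C^\infty(Q)$, the Leibniz rule gives
\[
 [\nabla f,\nabla(h^3)]-3[\nabla(fh),\nabla(h^2)]+3[\nabla(fh^2),\nabla h]=-12f\,|\nabla h|^2\,\nabla h .
\]
Take $f$ supported in a chart and $h$ equal to a coordinate function near the support of $f$. A partition of unity shows that every vector field is a finite sum of such right-hand sides.
\end{proof}

\subsection{Kinetic Shaping}
We can now deform $Q$ almost instantaneously by a diffeomorphism $\phi$, let the system run, and undo the deformation. This replaces $A_0$ by
\[
 \phi^*A_0=(D\phi)^{-1}(A_0\circ\phi)(D\phi)^{-T}.
\]
Each of these cometrics is isometric to $A_0$, but their averages need not be.

\begin{proposition}[Kinetic shaping]\label{prop:kin}
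Suppose that the system is saturating and $\cD=0$. If $\tilde A$ is a positive-definite cometric with $\det\tilde A\ge\det A_0$ everywhere, then $(\frac12\tilde A(p,p),0)\in\cR_0$.
\end{proposition}
\begin{proof}
By closedness we may replace $\tilde A$ by $(1+\eta)\tilde A$ and assume that the inequality is strict. Fix $\delta>0$, and let $\mathcal M$ be the set of positive-definite $A$ with $(\frac12A(p,p),0)\in\cR_\delta$. This set is convex and relatively closed. It suffices to show that $\tilde A\in\mathcal M$.

Call a diffeomorphism \emph{$\rho$-small} if it is the end of a smooth isotopy from the identity that moves no point by more than $\rho$. If $\phi$ is $\delta/2$-small, then $\phi^*A_0\in\mathcal M$. To see this, approximate the generator of the isotopy by vector fields that are piecewise constant in time, and apply Proposition~\ref{prop:gyro}, Lemma~\ref{lem:conj}, and closedness.

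Lemma~\ref{lem:global} provides $\delta/4$-small diffeomorphisms $\phi_j$ with $\phi_j^*A_0\to\tilde A$ in $L^1$. We improve this convergence by de Rham's regularization. Choose vector fields $Y_1,\dots,Y_N$ that span every tangent space. For $s\in\R^N$, let $\theta_s$ be the composition of their flows for the times $s_1,\dots,s_N$. Let $\kappa$ be a smooth probability density supported in a ball about $0$. Take the ball so small that on it each $\theta_s$ is $\delta/4$-small and each map $s\mapsto\theta_s(q)$ is a submersion. Put
\[
 A^\kappa=\int\kappa(s)\,\theta_s^*A\,ds .
\]
By the submersion property, $A\mapsto A^\kappa$ is an integral operator with smooth kernel, so it is continuous from $L^1$ to $C^\infty$.

Since $\phi_j\circ\theta_s$ is $\delta/2$-small, the average $(\phi_j^*A_0)^\kappa$ of the cometrics $(\phi_j\circ\theta_s)^*A_0$ lies in $\mathcal M$. Letting $j\to\infty$ gives $\tilde A^\kappa\in\mathcal M$. Shrinking the support of $\kappa$ to $0$ gives $\tilde A\in\mathcal M$.
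\end{proof}

\subsection{Matching Condition}
Next we show that no base motion can do better. The condition in question is
\begin{equation}\label{MC}\tag{MC}
 \tilde\G(q)\ \text{is positive definite and}\ \det\tilde\G(q)\le\det\G(q)\quad\text{for all }q\in Q .
\end{equation}
It does not depend on the choice of coordinates.

\begin{proposition}\label{prop:nec}
Let $\cD=0$. Whether or not the system is saturating, every realizable $\tilde L$ satisfies~\eqref{MC}.
\end{proposition}
\begin{proof}
Put $\tilde A=\tilde\G^{-1}$, $\phi^k_t(q)=\pi\Phi^k_t(q,0)$, and $\tilde\phi_t(q)=\pi e^{t\tilde H}(q,0)$. There is $C>0$ with the following property for all small $T>0$. The flow $e^{t\tilde H}$ is defined on $[0,T]\times\{|p|\le1\}$, and each $\tilde\phi_t$ with $t\le T$ is a diffeomorphism that moves points by at most $CT$. Fix such a $T$, and let $t_k=\lfloor kT\rfloor/k$. By Definition~\ref{def:real}(i), $\phi^k_{t_k}\to\tilde\phi_T$ in $C^1$. So $\phi^k_{t_k}$ is a diffeomorphism for large $k$, and we consider only such $k$.

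\emph{Step 1: $\phi^k_t$ is a diffeomorphism for every $t\in[0,t_k]$.}
Given $y\in Q$, minimize the action of~\eqref{eq:L}, with $x=x_k$, among the $H^1$ curves on $[0,t_k]$ that end at $y$. A minimizer exists because $Q$ is compact and $\G$ is positive definite. It is a smooth trajectory, and $p(0)=0$ because its initial point is unconstrained. Only one such trajectory ends at $y$, since $\phi^k_{t_k}$ is injective. Hence \emph{every} curve $t\mapsto\phi^k_t(q)$ is a minimizer. Its second variation is thus nonnegative on the $H^1$ fields that vanish at $t_k$.

Suppose that $D\phi^k_s(q)\eta=0$ with $0<s<t_k$ and $\eta\ne0$. The Jacobi field $J(t)=D\phi^k_t(q)\eta$ has zero momentum variation at $t=0$ and vanishes at $t=s$. Integration by parts shows that the second variation vanishes on the field that equals $J$ on $[0,s]$ and $0$ on $[s,t_k]$. By nonnegativity, this field lies in the kernel of the second variation, so it solves the Jacobi equation on all of $[0,t_k]$. It vanishes on an interval and hence identically, which contradicts $J(0)=\eta$.

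The maps $\phi^k_t$ therefore form a continuous family of covering maps of $Q$ that starts at the identity. They are all diffeomorphisms.

\emph{Step 2: the response to an impulse is an average of pullbacks.}
In canonical coordinates, write the derivative of $\Phi^k_t$ at $(q,0)$ as
$\bigl[\begin{smallmatrix}Y&Z\\P&S\end{smallmatrix}\bigr]$, so that $Y=D\phi^k_t(q)$. Since $\partial_p^2H_w=A_0$, the linearized equations give $\dot Y=BY+A_0P$ and $\dot Z=BZ+A_0S$ for a matrix $B(t)$. Symplecticity gives $Y^TP=P^TY$ and $Y^TS-P^TZ=\mathrm{Id}$. By Step~1 we may compute
\[
 \frac d{dt}(Y^{-1}Z)=Y^{-1}A_0(S-PY^{-1}Z)=Y^{-1}A_0Y^{-T}=\bigl((\phi^k_t)^*A_0\bigr)(q).
\]
The map $Y^{-1}Z\colon T_q^*Q\to T_qQ$ is independent of coordinates and vanishes at $t=0$. The same computation applies to $\tilde H$, with $\tilde A$ in place of $A_0$. Hence Definition~\ref{def:real}(i) yields, uniformly on $Q$,
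\begin{equation}\label{eq:avg}
 \bar A_k:=\frac1{t_k}\int_0^{t_k}(\phi^k_t)^*A_0\,dt\ \longrightarrow\ \tilde A_T:=\frac1T\int_0^T\tilde\phi_t^*\tilde A\,dt .
\end{equation}
In particular $\tilde A_T$ is positive semidefinite. So is $\tilde A=\lim_{T\to0}\tilde A_T$, which is then positive definite because it is nondegenerate.

\emph{Step 3: comparison of volumes.}
The function $\Theta(A)=(\det A_0/\det A)^{1/2}$ is convex on positive-definite $A$, because $-\log\det$ is convex. Extend it by $+\infty$ to singular semidefinite $A$. If $\vol$ is the Riemannian density of $\G$, then $\Theta(\phi^*A_0)\vol=\phi^*\vol$. Let $f\ge0$ be continuous, with modulus of continuity $\omega$. By Definition~\ref{def:real}(ii), the maps $\phi^k_t$ move points by at most $2CT$ when $k$ is large. Jensen's inequality and Step~1 give
\[
 \int_Qf\,\Theta(\bar A_k)\vol\le\frac1{t_k}\int_0^{t_k}\!\!\int_Qf\circ(\phi^k_t)^{-1}\vol\,dt\le\int_Q\bigl(f+\omega(2CT)\bigr)\vol .
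\]
Let $k\to\infty$ and then $T\to0$, using~\eqref{eq:avg} and Fatou's lemma. We obtain $\int f\,\Theta(\tilde A)\vol\le\int f\vol$ for all such $f$. Thus $\Theta(\tilde A)\le1$, which is the required inequality.
\end{proof}

Combining these propositions, we arrive at the main result.

\begin{theorem}[Matching by vibration]\label{thm:main}
Suppose that the system~\eqref{eq:L} is saturating and frictionless. A controlled Lagrangian~\eqref{eq:Lc} is realizable if and only if its mass matrix satisfies~\eqref{MC}. There is no condition on $\tilde\alpha$ or $\tilde U$. When~\eqref{MC} holds, the convergence in Definition~\ref{def:real}(i) can be achieved in every $C^r$.
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{prop:nec}. Conversely, $\tilde H$ is the sum of $\frac12\tilde\G^{-1}(p,p)$ and an affine function. Under~\eqref{MC}, Propositions~\ref{prop:kin} and~\ref{prop:gyro} give $(\tilde H,0)\in\cR_0$, and Lemma~\ref{lem:periodic} applies.
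\end{proof}

\begin{remark}
The inequality limits the inertia that the vibrated system shows in response to an impulse. It does not limit the shape of the metric. If $\tilde\G$ is positive definite, then $\lambda\tilde L$ satisfies~\eqref{MC} for small $\lambda>0$. So, under the hypotheses of Theorem~\ref{thm:main}, the Euler--Lagrange equations of \emph{every} positive-definite Lagrangian~\eqref{eq:Lc} can be imitated, after a constant rescaling of the momenta.
\end{remark}

\begin{remark}
For the Lagrange top, the feedback of~\cite{CO} replaces the total mass by a parameter $\varrho\in(0,m^2l^2/I_1)$. At zero controlled linear momentum, the attitude then has the indefinite inertia tensor $\I-(m^2l^2/\varrho)(\mathrm{Id}-\bchi\bchi^T)$. By Proposition~\ref{prop:nec}, no vibration realizes this tensor. The resulting reversal of gravity, however, needs no feedback; see Corollary~\ref{cor:top}.
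\end{remark}

\begin{remark}
The group $\mathsf G$ was used only in Proposition~\ref{prop:pot}. On any closed connected Riemannian manifold of dimension at least two, one may take piecewise constant potentials as the strokes, and then all potentials are free by definition. The same proofs show that~\eqref{MC} characterizes the Lagrangians~\eqref{eq:Lc} that are limits, in the sense of (i) and (ii), of time-periodic Newtonian systems $K+U_k(t,q)$.
\end{remark}

\section{Saturation Analysis}\label{sec:sat}
\subsection{Spherical Pendulum}
The following computation is close to that of~\cite{CP}. The difference is that linear potentials are not available from the outset, since the base has to stay near the origin.

\begin{proposition}\label{prop:sp}
The spherical pendulum of Example~\ref{ex:sp} is saturating.
\end{proposition}
\begin{proof}
Constant factors play no role, so we use the unit metric. If $P$ is a homogeneous polynomial of degree $k$, then on $\mathbb S^2$
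\begin{equation}\label{eq:sphere}
 \nabla q_i\cdot\nabla P=\partial_iP-kq_iP .
\end{equation}
Thus $W_w$ is a nonzero multiple of $(w\cdot q)^2$ plus a constant, and $q_iq_j\in\cS_0$. Next, $\sum_i\nabla q_i\cdot\nabla(q_iq_j)=2q_j$ lies in $\cS$. By~\eqref{eq:sphere} and induction on the degree, $\cS$ contains all polynomials.
\end{proof}

\subsection{Heavy Top on Movable Base}
Put $a=\I^{-1}$. The top is of \emph{Hess type}~\cite{Hess} if the quadratic form of $a$ on the plane $\bchi^\perp$ is a multiple of the Euclidean one. The Lagrange top is an example. Let $\mathsf H\subset\SO(3)$ be the group of order two generated by the half turn about $\bchi$, acting on $\SO(3)$ from the right.

\begin{proposition}[Saturation for the heavy top]\label{prop:top}
For the top of Example~\ref{ex:top}, the space $\overline\cS$ consists of
\begin{enumerate}
\item all smooth functions, if the top is not of Hess type and $\bchi$ is not a principal axis;
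\item all smooth $\mathsf H$-invariant functions, if it is not of Hess type and $\bchi$ is a principal axis;
\item all smooth functions of $R\bchi$, if it is of Hess type.
\end{enumerate}
\end{proposition}
\begin{proof}
We first translate the definition of $\cS$ into linear algebra. Fix a right-handed orthonormal body frame $\bE_1,\bE_2,\bE_3$. For a finite-dimensional orthogonal representation $\mathcal V$ of $\SO(3)$, let $J_\alpha$ be the action of $\hat\bE_\alpha$, and put
\[
 \cS(\mathcal V)=\{\psi\in\mathcal V\mid R\mapsto\ip\varphi{R\psi}\ \text{lies in}\ \cS\ \text{for every}\ \varphi\in\mathcal V\}.
\]
An equivariant linear map $\mathcal V\to\mathcal V'$ sends $\cS(\mathcal V)$ into $\cS(\mathcal V')$. The inner product of the gradients of $\ip\varphi{R\psi}$ and $\ip{\varphi'}{R\psi'}$ is $\ip{\varphi\otimes\varphi'}{R(\psi*\psi')}$, where
\[
 \psi*\psi'=\sum_{\alpha,\beta}a_{\alpha\beta}\,J_\alpha\psi\otimes J_\beta\psi' .
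\]
Consequently
\begin{equation}\label{eq:star}
 \psi*\psi'\in\cS(\mathcal V\otimes\mathcal V')\quad\text{if }\psi'\in\cS(\mathcal V')\text{ and either }\psi\in\cS(\mathcal V)\text{ or }\psi=\bchi .
\end{equation}

We use three consequences of~\eqref{eq:star}. The cross product maps $\mathbf u*\mathbf u'$ to $a(\mathbf u\times\mathbf u')$. Hence
\begin{equation}\label{eq:cross}
 a(\mathbf u\times\mathbf u')\in\cS(\R^3)\quad\text{for }\mathbf u\in\cS(\R^3)\cup\{\bchi\},\ \mathbf u'\in\cS(\R^3).
\end{equation}
Let $\Sym$ be the space of symmetric matrices, and put $\mathbf y_\beta=(a\bE_\beta)\times\bchi$. For $N\in\cS(\Sym)$ we have $\bchi*N=\sum_\beta\mathbf y_\beta\otimes[\hat\bE_\beta,N]$, and therefore
\[
 \Lambda_1(N):=\sum_\beta[\hat\bE_\beta,N]\,\mathbf y_\beta\in\cS(\R^3),\qquad
 \Lambda_2(N):=\sum_\beta\bigl[\hat{\mathbf y}_\beta,[\hat\bE_\beta,N]\bigr]\in\cS(\Sym).
\]

Choose the frame so that $\bE_3=\bchi$ and $a_{12}=0$. Then the Hess condition reads $a_{11}=a_{22}$, and $\bchi$ is principal exactly when $a_{13}=a_{23}=0$. We have
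\[
 \mathbf y_1=-a_{11}\bE_2,\qquad \mathbf y_2=a_{22}\bE_1,\qquad \mathbf y_3=a_{23}\bE_1-a_{13}\bE_2 .
\]
For $N=\diag(s_1,s_2,s_3)$, this gives
\begin{equation}\label{eq:Lam}
 \Lambda_1(N)=(s_2-s_1)(a_{13}\bE_1-a_{23}\bE_2)-\bigl(a_{22}(s_1-s_3)+a_{11}(s_2-s_3)\bigr)\bE_3 .
\end{equation}
By the definition of $\cS_0$, the space $\cS(\Sym)$ contains $\mathrm{Id}$ and $N_0:=\bchi*\bchi=\diag(a_{22},a_{11},0)$.

\emph{Case (i).} By~\eqref{eq:Lam}, the vector $\mathbf u=\Lambda_1(N_0)$ is not parallel to $\bchi$. Since $a$ is positive definite, $a(\mathbf v\times\mathbf v')$ is never in the plane of two independent vectors $\mathbf v,\mathbf v'$. Hence $\mathbf u$, $\mathbf u'=a(\bchi\times\mathbf u)$, and $a(\mathbf u\times\mathbf u')$ form a basis. By~\eqref{eq:cross}, $\cS(\R^3)=\R^3$, and Lemma~\ref{lem:harm}(i) applies.

\emph{Case (ii).} Now $a$ is diagonal, and $\bE_3\in\cS(\R^3)$ by~\eqref{eq:Lam}. With $N_1=\bE_1\bE_2^T+\bE_2\bE_1^T$, one computes
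\[
 \Lambda_2(N_0)=(a_{22}^2-a_{11}^2)N_1,\qquad \Lambda_2(N_1)=2\diag(-a_{11},a_{22},a_{11}-a_{22}).
\]
The diagonals of $\mathrm{Id}$, $N_0$, and $\frac12\Lambda_2(N_1)$ have determinant $(a_{11}-a_{22})^2+a_{11}^2+a_{22}^2>0$. So $\cS(\Sym)$ contains $N_1$ and all diagonal matrices. By Lemma~\ref{lem:harm}(ii), $\overline\cS$ contains all $\mathsf H$-invariant functions. It contains no others, because $\mathsf H$ preserves $\G$, $c$, and $M$.

\emph{Case (iii).} For two functions of $R\bchi$, the inner product of the gradients on $\SO(3)$ is $a_{11}$ times that on the unit sphere. The claim thus reduces to Proposition~\ref{prop:sp}.
\end{proof}

\begin{corollary}[Matching for the heavy top]\label{cor:top}
A frictionless heavy top realizes every controlled Lagrangian satisfying~\eqref{MC} if and only if it is not of Hess type and $\bchi$ is not a principal axis. Every heavy top, with or without friction, realizes the Lagrangian $\frac12\I\bOmega\cdot\bOmega+U$, in which gravity is reversed.
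\end{corollary}
\begin{proof}
In case (i) of Proposition~\ref{prop:top}, apply Theorem~\ref{thm:main}. In case (ii), all flows $\Phi^w_t$ commute with $\mathsf H$, so a Lagrangian $\frac12\I\bOmega\cdot\bOmega-\tilde U$ with noninvariant $\tilde U$ is not realizable. In case (iii), put $\boldsymbol\Pi=\I\bOmega$. The torques due to gravity and to the base are orthogonal to $\bchi$, so
\[
 \dot\Pi_3=(\boldsymbol\Pi\times a\boldsymbol\Pi)_3=\Pi_3\,(a_{23}\Pi_1-a_{13}\Pi_2).
\]
Thus $\Pi_3=0$ is preserved by every base motion, and a potential that exerts a torque about $\bchi$ is not realizable. Finally, $U\in\overline\cS$ in all three cases, so Proposition~\ref{prop:pot} applies to $\tilde U=-U$.
\end{proof}

The obstruction in case (iii) extends the observation in~\cite{CO} that the base cannot change the spin of a Lagrange top.

\subsection{Underwater Vehicle}
\begin{proposition}[Matching for the underwater vehicle]\label{prop:uwv}
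Suppose that the vehicle of Example~\ref{ex:uwv} satisfies
\begin{equation}\label{eq:uwv}
 I_1\ne I_2,\qquad m^2l^2\Bigl(\frac1{I_1^2}+\frac1{I_2^2}\Bigr)+\frac{m_3-m_1}{I_2}+\frac{m_3-m_2}{I_1}\ne0 .
\end{equation}
Then it is saturating as a system on $\SO(3)/\mathsf H$. Without friction, an $\mathsf H$-invariant controlled Lagrangian on $\SO(3)$ is realizable if and only if it satisfies~\eqref{MC}.
\end{proposition}
\begin{proof}
The sign of $\bchi$ does not affect $\cS$, so we keep the notation of the proof of Proposition~\ref{prop:top}. This time the definition of $\cS_0$ gives $N=m^2l^2N_0-\diag(m_1,m_2,m_3)\in\cS(\Sym)$. By~\eqref{eq:Lam} and~\eqref{eq:uwv}, $\Lambda_1(N)$ is a nonzero multiple of $\bE_3$. Hence $\bE_3\in\cS(\R^3)$ and $N_0=\bE_3*\bE_3\in\cS(\Sym)$. Case (ii) of that proof now applies unchanged.

Theorem~\ref{thm:main} gives sufficiency on the quotient. Uniformly close paths with the same initial point have close lifts, so the realization lifts to $\SO(3)$. Necessity is Proposition~\ref{prop:nec}.
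\end{proof}

The vehicle simulated in~\cite{CO} has $I_1\neq I_2$ and $m_3>m_1>m_2$, so it satisfies~\eqref{eq:uwv}.

\section{Asymptotic Stabilization}\label{sec:stab}
\subsection{Asymptotic Stabilization by Friction}
Realizability concerns bounded time intervals. When friction is present, the $C^1$ convergence also yields conclusions for all time.

\begin{theorem}[Sensorless stabilization]\label{thm:stab}
Let $\cD$ be positive definite, and let $\tilde U\in U+\overline\cS$ be a Morse function whose only local minimum is $q_*$. There is an open set $\mathcal B\subset T^*Q$ of full measure with the following property. For every compact $\cK\subset\mathcal B$ and every $\eps>0$, there is a vibration with $\sup|x|<\eps$ under which the system has an exponentially stable periodic solution. The configuration along this solution stays within $\eps$ of $q_*$, and every solution that starts in $\cK$ at $t=0$ converges to it.
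\end{theorem}
\begin{proof}
Let $\tilde H=K+\tilde U$. By LaSalle's principle, every orbit of $e^{t\tilde H}$ converges to one of finitely many equilibria. The eigenvalues $\lambda$ at an equilibrium are the roots of $\det(\lambda^2\G+\lambda\cD+\operatorname{Hess}\tilde U)$. None lies on the imaginary axis, because $\cD$ is positive definite and the Hessian is nondegenerate. Hence $z_*=(q_*,0)$, which is Lyapunov stable, is a hyperbolic sink. At any other equilibrium the Hessian has a negative direction, so there is a positive root and the stable manifold has measure zero. Let $\mathcal B$ be the basin of $z_*$.

In a suitable norm in a chart, $e^{\tilde H}$ maps a small closed ball $B$ about $z_*$ into its interior, with derivative of norm less than $1$ on $B$. Some iterate $e^{N\tilde H}$ maps $\cK$ into the interior of $B$. Take the vibrations given by Proposition~\ref{prop:pot}. For large $k$, both statements remain true for $\Phi^k_1$ and $\Phi^k_N=(\Phi^k_1)^N$. So $\Phi^k_1$ has an exponentially stable fixed point $z_k\in B$ that attracts $\cK$, and $z_k\to z_*$. By Definition~\ref{def:real}(ii), for large $k$ the solution through $z_k$ stays within $\eps$ of $q_*$ on $[0,1]$, and hence forever.
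\end{proof}

A closed connected manifold carries a Morse function whose only local minimum is any prescribed point. For a saturating system, therefore, $q_*$ is arbitrary. For a top in case (i) of Proposition~\ref{prop:top}, any attitude $R_*$ is obtained with $\tilde U(R)=-\operatorname{tr}(\diag(1,2,3)R_*^TR)$.

\subsection{Swinging Up the Spherical Pendulum}
For the damped spherical pendulum, take $\tilde U=-U$. Its only critical points are the upright and the hanging positions. Every state of rest other than the hanging one has $\tilde H<\max\tilde U$, and so belongs to $\mathcal B$. Now exclude any neighborhood of the hanging position. By Proposition~\ref{prop:sp} and Theorem~\ref{thm:stab}, a single periodic vibration of arbitrarily small amplitude swings the pendulum up from all the remaining states of rest. It then keeps the pendulum arbitrarily close to the upright position, with no measurement of the state.

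\appendix
\section{Some Lemmas on Diffeomorphisms}
In~\cite{GGH}, the derivative of a diffeomorphism is prescribed outside a small set under a volume condition. We also need to control the inverse derivative on that small set.

\begin{lemma}\label{lem:local}
Let $P\subset\R^n$ be an open cube, $n\ge2$, and let $N$ be a matrix with $\det N>1$. For every $\eps>0$ there is a diffeomorphism $\phi$ of $P$, joined to the identity by a compactly supported isotopy, such that $\int_P|(D\phi)^{-1}-N|^2<\eps$.
\end{lemma}
\begin{proof}
We may take $P=(0,1)^n$. Divide its closure into $k^n$ cubes $y_i+C$, where $C=[-\frac1{2k},\frac1{2k}]^n$. Choose $\lambda>1$ with $\lambda^n<\det N$, and tile $\R^n$ by translates of $\lambda N^{-1}C$. As $k\to\infty$, the number of tiles inside $P$ is $(1+o(1))k^n\lambda^{-n}\det N$. Fix $k$ so that this exceeds $k^n$. Then $P$ contains $k^n$ pairwise disjoint closed sets $B_i=z_i+N^{-1}C$.

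There is a compactly supported isotopy of $P$ whose end $\psi_0$ satisfies
\[
 \psi_0(z)=y_i+\tfrac12N(z-z_i)\qquad(z\in B_i).
\]
To construct it, first shrink each $B_i$ toward its center. Then move the centers to the $y_i$ without collisions, while deforming the linear part along a path in $\mathsf{GL}^+(n)$. Finally expand again, and apply the isotopy extension theorem. The map $\psi_0$ is now fixed.

Next we inflate the images. Let $\nu$ be an even positive integer and $0<\eta<\frac12$. Put $\rho_i(y)=2k\|y-y_i\|_{\ell^\nu}$, so that $\{\rho_i\le1\}\subset y_i+C$. Choose a diffeomorphism $s$ of $[0,1]$ with $0<s'\le2$, with $s(\rho)=2(1-\eta)\rho$ for $\rho\le\frac12$, and with $s(\rho)=\rho$ near $1$. Define
\[
 \sigma(y)=y_i+\frac{s(\rho_i(y))}{\rho_i(y)}(y-y_i)\quad\text{on }\{\rho_i\le1\},\qquad \sigma(y)=y\quad\text{elsewhere}.
\]
This is a diffeomorphism, and interpolating $s$ linearly with the identity gives a compactly supported isotopy. Since $|\nabla\rho_i|\le2k$ and $|y-y_i|\le\sqrt n\,\rho_i/(2k)$, we have $|D\sigma|\le2+2\sqrt n$.

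Let $\phi=(\sigma\circ\psi_0)^{-1}$. Then $(D\phi)^{-1}=D(\sigma\circ\psi_0)\circ\phi$ is bounded independently of $\nu$ and $\eta$. Since $\{\rho_i\le\frac12\}\subset\psi_0(B_i)$, it equals $(1-\eta)N$ on each set $\{\rho_i<1-\eta\}$. The complement of these sets has measure tending to zero as $\eta\to0$ and $\nu\to\infty$.
\end{proof}

\begin{lemma}\label{lem:global}
Let $\tilde A$ be a positive-definite cometric on $Q$ with $\det\tilde A>\det A_0$ everywhere. For all $\rho,\eps>0$ there is a $\rho$-small diffeomorphism $\phi$ with $\|\phi^*A_0-\tilde A\|_{L^1}<\eps$.
\end{lemma}
\begin{proof}
Fix a finite atlas of charts that extend beyond the closures of their domains. Given $0<\eta<\rho$, choose finitely many disjoint open coordinate cubes, of diameter less than $\eta$, that cover $Q$ up to measure $\eta$. At the center of such a cube, let $N=\tilde A^{1/2}A_0^{-1/2}$. Then $\det N>1$ and $NA_0N^T=\tilde A$ at the center, and these matrices $N$ are uniformly bounded.

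Apply Lemma~\ref{lem:local} in each cube, with mean square error less than $\eta^2$, and extend by the identity. The resulting $\phi$ is $\rho$-small. Both $A_0$ and $\tilde A$ vary by $O(\eta)$ on each cube, so the mean of $|\phi^*A_0-\tilde A|$ over the cube is $O(\eta)$. Outside the cubes, $\phi^*A_0=A_0$ almost everywhere, so that set contributes $O(\eta)$ as well.
\end{proof}

\section{A Lemma on Harmonic Polynomials}
We use the notation of the proof of Proposition~\ref{prop:top}, but in a principal frame, so that $a=\diag(1/I_1,1/I_2,1/I_3)$. We identify vectors with linear forms, and symmetric matrices with quadratic forms, in variables $\xi_1,\xi_2,\xi_3$.

\begin{lemma}\label{lem:harm}
For the systems of Examples~\ref{ex:top} and~\ref{ex:uwv}, the following hold.
\begin{enumerate}
\item If $\cS(\R^3)=\R^3$, then $\overline\cS=C^\infty(\SO(3))$.
\item If $\xi_3\in\cS(\R^3)$ and $\xi_1^2,\xi_2^2,\xi_3^2,\xi_1\xi_2\in\cS(\Sym)$, then $\overline\cS$ contains all smooth functions that are right-invariant under the half turn about $\bE_3$.
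\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cP_j$ be the space of harmonic homogeneous polynomials of degree $j$. Let $\cP_j'=\cP_j$ in case (i), and let $\cP_j'$ be the subspace fixed by the half turn in case (ii). By the Peter--Weyl theorem, it suffices to prove that $\cP_j'\subset\cS(\cP_j)$ for all $j$. This is given for $j\le1$ in case (i) and for $j\le2$ in case (ii). We proceed by induction.

Equip the polynomials with the invariant inner product $\ip P{P'}=(P(\partial)P')(0)$. For it, multiplication by $\xi_i$ is adjoint to $\partial_i$. Let $\psi\in\cP_j'$ be orthogonal to $\cP_j'\cap\cS(\cP_j)$. We must show that $\psi=0$.

Let $\eta$ be one of the forms in the hypothesis, of degree $d$, and let $\theta\in\cP_{j-d}'$. By~\eqref{eq:star}, the orthogonal projection of $\sum_\alpha I_\alpha^{-1}(J_\alpha\eta)(J_\alpha\theta)$ onto $\cP_j$ lies in $\cP_j'\cap\cS(\cP_j)$. Taking adjoints, we see that
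\[
 T_\eta\psi:=\sum_\alpha I_\alpha^{-1}J_\alpha\bigl((J_\alpha\eta)(\partial)\psi\bigr)
\]
is orthogonal to every such $\theta$. It belongs to $\cP_{j-d}'$, so it vanishes.

Write $\psi_i=\partial_i\psi$, $\mathcal E=\sum_kI_k\xi_k\partial_k$, and $\Delta_\I=\sum_kI_k\partial_k^2$. Using $J_\alpha=-(\xi\times\partial)_\alpha$, we compute
\[
 T_{\xi_1}\psi=I_2^{-1}(\xi_3\psi_{13}-\xi_1\psi_{33})+I_3^{-1}(\xi_2\psi_{12}-\xi_1\psi_{22}).
\]
This formula, its cyclic permutations, and the Leibniz rule give
\begin{equation}\label{eq:T}
 T_{\xi_i}\psi=\frac{I_i}{I_1I_2I_3}\bigl(\mathcal E\psi_i-\xi_i\Delta_\I\psi\bigr),\qquad T_{\xi_i^2}\psi=2\,T_{\xi_i}\psi_i .
\end{equation}

In case (i), $\mathcal E\psi_i=\xi_i\Delta_\I\psi$ for $i=1,2,3$. Pairing with $\psi_i$ and summing gives
\[
 \sum_{i,k}I_k\|\psi_{ik}\|^2=\ip{\Delta_\I\psi}{\Delta\psi}=0 .
\]
Since $j\ge2$, it follows that $\psi=0$.

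In case (ii), $j\ge3$ and $\mathcal E\psi_{ii}=\xi_i\Delta_\I\psi_i$ for each $i$. Summing over $i$ and using Euler's identity gives $0=(j-2)\Delta_\I\psi$. Hence $\mathcal E\psi_{ii}=0$. The operator $\mathcal E$ multiplies each nonconstant monomial by a positive number, so $\psi_{ii}=0$ for each $i$. Therefore $\psi=\lambda\,\xi_1\xi_2\xi_3$ for some $\lambda$. Finally, $T_{\xi_3}\psi=0$ and~\eqref{eq:T} give $\lambda(I_1+I_2)=0$, so $\psi=0$.
\end{proof}

\end{document}
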